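\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{titlesec}
\titleformat{\paragraph}[runin]{\normalfont\itshape}{}{0pt}{}[.]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Mult}{Mult}
\DeclareMathOperator{\TV}{TV}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bp}{\mathbf p}
\newcommand{\br}{\mathbf r}
\newcommand{\be}{\mathbf e}
\newcommand{\bw}{\mathbf w}
\newcommand{\eps}{\varepsilon}

\title{Discrete total variation under the multinomial:\\
the least favorable reference law}
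\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given counts $X\sim\Mult(N;\bp)$ on $n$ ordered bins, the comb test rejects a reference law $\br$
when $d_{\br}(X)=\sum_j|X_{j+1}-X_j-N(r_{j+1}-r_j)|$ is large. We determine how small an $\ell_1$
departure the test is guaranteed to detect, in the worst case over $\br$, when $n\to\infty$ and
$N/n^3\to\infty$. This radius has order $n^2N^{-2/3}+n^{5/4}N^{-1/2}$. For $N=o(n^{9/2})$ it is
asymptotic to $\kappa_*n^2N^{-2/3}$, with an explicit constant $\kappa_*$, numerically about
$0.314$. The lower bound is an example. For every $\kappa<\kappa_*$ we construct two laws at
distance at least $\kappa n^2N^{-2/3}$ under which $d_{\br}$ has exactly the same expectation and,
in total-variation distance, asymptotically the same distribution. Thus no other rejection region
improves the constant. Weighting the edges does help. For upper-tail tests at a sufficiently small
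fixed error level, the best nonnegative weights have worst-case radius of order
$n^3/N+n^{5/4}N^{-1/2}$, attained by weights that increase with the edge variance. The studentized
statistic has radius of order $\min\{1,n^2N^{-1/2}\}$.
\end{abstract}

\medskip\noindent\textbf{Keywords:} discrete total variation; multinomial distribution; comb test;
least favorable law; detection radius; folded normal distribution; coupling.

\section{Introduction}

Bani\'c and Elezovi\'c extended their comb test~\cite{ct} to a non-uniform null $\br$ by centering
the counts~\cite{p3,tvc}. The resulting statistic is
\[
 d_{\br}=\sum_{j=1}^{n-1}|R_j|,\qquad R_j=X_{j+1}-X_j-N(r_{j+1}-r_j).
\]
In~\cite{p3} they compute its expectation under an arbitrary sampling law $\bp$, and they show that
for fixed $n$ the test is uniformly consistent against $\|\bp-\br\|_1\ge\eps$. If one follows the
dependence on $n$ through that argument, it guarantees detection for every $\br$ once $\eps$ is a
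large multiple of $n^{3/2}/\sqrt N$. The present paper finds how far this guarantee can be improved
by a sharper analysis, by a different rejection region, or by weighting the edges.

The obstacle is that a departure from $\br$ has two effects. It shifts the residuals $R_j$, which
raises the expectation. It also changes their variances, which may lower it. Suppose that $\br$ has
a broad peak next to a flat background of total mass $\eps$, and that $\bp$ moves the background
smoothly into the peak. The background stops fluctuating, and the expectation loses an amount of
order $\sqrt{Nn\eps}$. The shifts are of order $N\eps/n^2$ and occur only in the peak, where the
noise is large; together they add an amount of order $N^{3/2}\eps^2/n^{5/2}$. The two effects
balance at $\eps\asymp n^2/N^{2/3}$. We prove that this configuration is the least favorable one
for $n^3\ll N\ll n^{9/2}$.

All our results concern the limit
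\begin{equation}\label{eq:regime}
 n\to\infty,\qquad K:=N/n^3\to\infty .
\end{equation}
The \emph{detection radius} is the smallest $\ell_1$ separation at which the two error
probabilities sum to at most a fixed $\alpha\in(0,1)$, in the worst case over $\br$
(Definition~\ref{def:radius}). Its orders are as follows.
\begin{center}
\begin{tabular}{l|l|l}
 tests & order of the radius & result\\\hline
 upper tail of $d_{\br}$ & $n^2N^{-2/3}+n^{5/4}N^{-1/2}$ & Theorem~\ref{thm:radius}\\
 any rejection region for $d_{\br}$ & $n^2N^{-2/3}+n^{5/4}N^{-1/2}$ & Theorem~\ref{thm:radius}\\
 upper tail, best weights (small $\alpha$) & $n^3N^{-1}+n^{5/4}N^{-1/2}$ & Theorem~\ref{thm:weights}\\
 upper tail, studentized & $\min\{1,n^2N^{-1/2}\}$ & Proposition~\ref{prop:stud}
\end{tabular}
\end{center}
Read as sample sizes, the first two rows require $N\asymp n^3\eps^{-3/2}+n^{5/2}\eps^{-2}$, the
third $n^3\eps^{-1}+n^{5/2}\eps^{-2}$, and the last $n^4\eps^{-2}$. For $N=o(n^{9/2})$ the first two
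radii are both $(\kappa_*+o(1))\,n^2N^{-2/3}$, where
\begin{equation}\label{eq:kappa}
 \kappa_*^3=\frac{27}2\,\sup_{0<q,m<1}\ \min_{z>0}\ \frac{(1-m)^2}{z}
 \int_0^m\bigl(\min\{y,q\}+(z-q)y\bigr)^4dy .
\end{equation}
Below this constant there are alternatives that leave the whole distribution of $d_{\br}$
asymptotically unchanged (Theorem~\ref{thm:example}).

The closest earlier work is~\cite{p3}. Its folded-normal profile and its variance-gradient term are
the two effects above, taken at fixed $n$ and in the interior of the simplex, where the second is
only an $O(1)$ correction. The variance and the limit law in~\cite{p4,law} also take $N\to\infty$
first. Exact computations with three to six bins in~\cite{tvc} show that the test can be biased,
and that paper lists minimax rates and a two-sided variant as future work. We know of no earlier
lower bound specific to $d_{\br}$ for general references and growing $n$. Bias under unequal cell
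probabilities is classical for Pearson's statistic~\cite{goodsmith,haberman}; see~\cite{bw} for the
high-dimensional setting. Among all tests the worst-case radius has order
$n^{1/4}N^{-1/2}$~\cite{paninski,vv}, so our lower bounds measure information lost by the statistic.

The estimates used throughout are collected in \S\ref{sec:basics}. In \S\ref{sec:setup} we define
the radii and prove an upper bound of the correct order. The main theorems are stated in
\S\ref{sec:main}, where $\kappa_*$ is derived from a functional inequality. The example is built
step by step in \S\ref{sec:example}, and \S\ref{sec:weights} treats edge weights. The reference is
always a simple null, and no lower bound on its entries is assumed, except that studentizing needs
them to be positive. The decimal value of $\kappa_*$ is a numerical evaluation of \eqref{eq:kappa}
and is not used in any proof.

\section{Edge residuals: basics}\label{sec:basics}

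The least favorable laws approach the boundary of the simplex, so we need estimates that hold there.
Asymptotic statements refer to an arbitrary sequence satisfying \eqref{eq:regime}, and inequalities
that depend on \eqref{eq:regime} are meant for all large terms of that sequence. The letters $c,C$
denote positive constants independent of $n$ and $N$.

\subsection{Notation and elementary inequalities}

For deterministic weights $w_j\ge0$ let $T_{\bw}=\sum_jw_j|R_j|$, so that $d_{\br}$ is the case
$w_j\equiv1$. Put
\begin{gather*}
 \be=\bp-\br,\qquad \delta_j=e_{j+1}-e_j,\qquad \nu_j=|e_j|+|e_{j+1}|,\qquad
 \Delta=n\sum_j|\delta_j|,\\
 \tau_j(\bp)=p_j+p_{j+1},\qquad s_j(\bp)^2=\tau_j(\bp)-(p_{j+1}-p_j)^2,\qquad
 \sigma_j(\bp)=\sqrt N\,s_j(\bp).
\end{gather*}
Up to a constant, $R_j$ is a sum of $N$ independent copies of an increment
$\xi_j\in\{-1,0,1\}$. Under $\bp$ it has mean $N\delta_j$ and variance $\sigma_j(\bp)^2$. The
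function $s_j$ is concave, and $\tau_j(1-\tau_j)\le s_j^2\le\tau_j$. Hence $\sum_js_j^2\le2$ and
$\sum_js_j\le\sqrt{2n}$. Since $\be$ has sum zero and range at most $\Delta/n$,
\begin{equation}\label{eq:poincare}
 n\max_i|e_i|\le\Delta,\qquad \sum_j\nu_j\le2\|\be\|_1\le\Delta .
\end{equation}
The difference $s_j(\bp)^2-s_j(\br)^2$ is within $2|\delta_j|$ of $e_j+e_{j+1}$. With
$x^-=\max\{-x,0\}$, this gives
\begin{equation}\label{eq:s}
 |s_j(\bp)^2-s_j(\br)^2|\le3\nu_j,\qquad s_j(\br)^2\le s_j(\bp)^2+2e_j^-+3|\delta_j| .
\end{equation}

The Berry--Esseen theorem gives, for $x\ge0$,
\begin{equation}\label{eq:smallball}
 \Pr\nolimits_{\bp}(|R_j|\le x)\le C(x+1)/\sigma_j(\bp).
\end{equation}
We use the Efron--Stein inequality in the form $\Var F\le\sum_t\E(F-F_t)^2$, where $F$ is a function
of independent trials and $F_t$ is any function of the trials other than the
$t$-th~\cite[Theorem~3.1]{blm}. One observation meets at most two edges, so deleting it gives
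\begin{equation}\label{eq:var}
 \Var_{\bp}T_{\bw}\le2N\sum_jw_j^2\,\tau_j(\bp).
\end{equation}
This is at most $4N$ when all $w_j\le1$.

\subsection{The expectation under an arbitrary sampling law}

Let $Z$ be standard normal, $b=\sqrt{2/\pi}$, and $\Psi(a)=\E|Z+a|-b$. Then $\Psi(0)=\Psi'(0)=0$
and $\Psi''(a)=be^{-a^2/2}$. For $|a|\le1$ this gives $\Psi(a)\ge11ba^2/24\ge a^2/3$. Using
convexity for $|a|>1$, we obtain
\begin{equation}\label{eq:Psi}
 \tfrac13\min\{a^2,|a|\}\le\Psi(a)\le\min\{\tfrac b2a^2,|a|\},\qquad
 \Psi(a)\sim\tfrac b2a^2\quad(a\to0).
\end{equation}
Define the \emph{gain} of edge $j$ by
$\Gamma_j=\sigma_j(\bp)\Psi\bigl(N\delta_j/\sigma_j(\bp)\bigr)$, read as $N|\delta_j|$ when
$\sigma_j(\bp)=0$. For $0\le\lambda\le1$ we have $\min\{a^2,|a|\}\ge\lambda|a|-\lambda^2$, so
\begin{equation}\label{eq:linear}
 3\Gamma_j\ge\lambda N|\delta_j|-\lambda^2\sigma_j(\bp).
\end{equation}

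\begin{lemma}[Change of the expectation]\label{lem:mean}
For all $\bp$, $\br$ and $\bw$,
\[
 \Bigl|\E_{\bp}T_{\bw}-\E_{\br}T_{\bw}
 -\sum_jw_j\bigl[\Gamma_j-b\bigl(\sigma_j(\br)-\sigma_j(\bp)\bigr)\bigr]\Bigr|\le4\sum_jw_j .
\]
\end{lemma}

\begin{proof}
Let a sum of independent centered variables $\zeta_t$ have variance $\sigma^2>0$. Its
Wasserstein-$1$ distance from $\sigma Z$ is at most
$\sigma^{-2}\sum_t\E|\zeta_t|^3$~\cite{goldstein}, hence at most $2$ if $|\zeta_t|\le2$. Therefore
$\E_{\bp}|R_j|$ is within $2$ of $b\sigma_j(\bp)+\Gamma_j$. When $\sigma_j(\bp)=0$ the two are
equal. Apply this under $\bp$ and under $\br$, and sum over the edges.
\end{proof}

\subsection{Coupling of two samples}

Couple $X\sim\Mult(N;\br)$ and $X'\sim\Mult(N;\bp)$ by using a maximal coupling of $\br$ and $\bp$
independently in each trial. Write $F=T_{\bw}(X')-T_{\bw}(X)$, with both statistics centered
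at $\br$.

\begin{lemma}[Variance of the coupled difference]\label{lem:coupling}
Suppose $0<\tau_j(\br)\le\frac12$ for all $j$, and put
$\rho_j=\min\bigl\{1,(1+N|\delta_j|+\sqrt{N\nu_j})/\sigma_j(\br)\bigr\}$. Then, with an absolute
constant $C$,
\[
 \Var F\le C\sum_jw_j^2\bigl(N\nu_j+\sigma_j(\br)^2\sqrt{\rho_j}\bigr).
\]
\end{lemma}

\begin{proof}
Let $\xi_j,\xi_j'$ be the increments of the last trial in the two samples. Let $Q_j,Q_j'$ be the
residuals with these increments removed. Deleting the trial changes $F$ by $\sum_jw_j\Omega_j$,
where
\[
 \Omega_j=(|Q_j'+\xi_j'|-|Q_j'|)-(|Q_j+\xi_j|-|Q_j|).
\]
At most four $\Omega_j$ are nonzero, and $|\Omega_j|\le2$. By the Efron--Stein inequality,
$\Var F\le16N\sum_jw_j^2\Pr(\Omega_j\ne0)$.

The event $\xi_j\ne\xi_j'$ has probability at most $\nu_j$. Off this event, $\Omega_j\ne0$ requires
both $\xi_j\ne0$ and the independent event $B_j=\{|Q_j|\le|Q_j'-Q_j|+1\}$. We have
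$\E|Q_j'-Q_j|\le N|\delta_j|+2\sqrt{N\nu_j}$. If $\rho_j<1$, use Markov's inequality and
\eqref{eq:smallball} for $N-1$ trials, at $x=\sigma_j(\br)\sqrt{\rho_j}$:
\[
 \Pr(B_j)\le\Pr(|Q_j|\le x+1)+\Pr(|Q_j'-Q_j|>x)\le C\sqrt{\rho_j}.
\]
For $\rho_j=1$ the bound is trivial. Finally, $N\Pr(\xi_j\ne0)=N\tau_j(\br)\le2\sigma_j(\br)^2$.
\end{proof}

\subsection{From a coupling to the whole distribution}

Write $\TV(U,U')$ for the total-variation distance between the laws of $U$ and $U'$. Two integer
variables that are close under a coupling, and whose laws change little under a unit shift, are
close in $\TV$. This principle is developed by R\"ollin and Ross~\cite{rr}. For $d_{\br}$, three
heavy bins suffice to control the shift.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $n\ge4$, $\gamma>0$ and $N\br\in\Z^n$. Suppose that both $\br$ and $\bp$ give mass at least
$\gamma/2$ to each of the bins $1,2,3$, and mass at most $\frac14$ to every bin. With
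$F=d_{\br}(X')-d_{\br}(X)$,
\[
 \TV\bigl(d_{\br}(X),d_{\br}(X')\bigr)\le C_\gamma\Bigl(\frac{1+\E|F|}{\sqrt N}\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
The statistic is integer-valued. We first show that, under either law,
\begin{equation}\label{eq:shift}
 \TV(d_{\br},d_{\br}+1)\le C_\gamma/\sqrt N .
\end{equation}
Let $\mathcal G$ be the set of $x\in\Z^n$ with $|R_1|,|R_2|,|R_3|\ge3$, and let
$\beta_1,\beta_2,\beta_3$ be the signs of these residuals. Moving one unit from bin $1$ to bin $2$
changes $d_{\br}$ by $2\beta_1-\beta_2$. Moving one from bin $1$ to bin $3$ changes it by
$\beta_1+\beta_2-\beta_3$. The first change is $\pm1$ if $\beta_1=\beta_2$, and the second is $\pm1$
otherwise. So one of these moves or its reverse, say $v(\beta)$, raises $d_{\br}$ by exactly $1$.
The move preserves the three signs, and hence $x\mapsto x+v(\beta(x))$ is injective on $\mathcal G$.

Let $\pi$ be the multinomial mass function, extended by zero. By injectivity, for every
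$S\subseteq\Z$,
\[
 \Pr(d_{\br}+1\in S)\le\Pr(d_{\br}\in S)+\pi(\mathcal G^c)+\sum_v\sum_x|\pi(x+v)-\pi(x)|,
\]
where $v$ runs over the four moves. By \eqref{eq:smallball}, $\pi(\mathcal G^c)\le C_\gamma/\sqrt N$.
For a fixed $v$, condition on the total $k$ of its two bins and on all other counts. The split is
binomial with parameter bounded away from $0$ and $1$. By unimodality the conditional sum is twice
the largest binomial probability, at most $C_\gamma/\sqrt{k+1}$. The total is itself binomial with
parameter at least $\gamma$, so averaging proves \eqref{eq:shift}.

Now put $U=d_{\br}(X)$ and $U'=d_{\br}(X')$. Let $J$ be independent of them and uniform on
$\{1,\dots,M\}$. Then $\TV(U+J,U'+J)\le\E|F|/M$, so \eqref{eq:shift} gives
$\TV(U,U')\le C_\gamma M/\sqrt N+\E|F|/M$. Take $M=\lceil N^{1/4}(1+\E|F|)^{1/2}\rceil$.
\end{proof}

\section{The detection radius under a general reference law}\label{sec:setup}

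\subsection{Setup: four radii}

\begin{definition}[Detection radii]\label{def:radius}
Fix $\alpha\in(0,1)$. The \emph{risk} at separation $\eps$ of a statistic $T$ with rejection region
$B$ is
\[
 \Pr\nolimits_{\br}(T\in B)+\sup_{\|\bp-\br\|_1\ge\eps}\Pr\nolimits_{\bp}(T\notin B),
\]
where an empty supremum is $0$. Let $\eps(T,\br)$ be the infimum of those $\eps$ for which some
region $B=(t,\infty)$ has risk at most $\alpha$. Put
\[
 \eps_{\rm comb}=\sup_{\br}\eps(d_{\br},\br),\qquad
 \eps_{\rm opt}=\sup_{\br}\inf_{\bw\ge0}\eps(T_{\bw},\br).
\]
Define $\eps_{\rm any}$ like $\eps_{\rm comb}$, but allowing every Borel set $B$. Define
$\eps_{\rm stud}$ as the supremum of $\eps(T_{\bw},\br)$ with $w_j=1/s_j(\br)$, over references with
positive entries.
\end{definition}

Regions and weights may depend on $\br$ and $N$, so the lower bounds allow exact calibration.
Clearly $\eps_{\rm any}\le\eps_{\rm comb}$.

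\paragraph{Separation of the means} Suppose that all $w_j\le1$ and that, for some $y>0$,
\begin{equation}\label{eq:sep}
 \E_{\bp}T_{\bw}-\E_{\br}T_{\bw}\ge2y\sqrt N\qquad\text{whenever }\|\bp-\br\|_1\ge\eps .
\end{equation}
By \eqref{eq:var} and Chebyshev's inequality, the threshold $\E_{\br}T_{\bw}+y\sqrt N$ then has risk
at most $8/y^2$.

\subsection{An upper bound of the correct order}

In terms of $K$, the two scales of the introduction are $n^2N^{-2/3}=K^{-2/3}$ and
$n^{5/4}N^{-1/2}=n^{-1/4}K^{-1/2}$.

\begin{proposition}[Uniform separation]\label{prop:crude}
Let $K^{-1/6}\le\lambda\le1$ and $x=\sqrt K\Delta/\lambda$. For all $\bp$ and $\br$,
\begin{equation}\label{eq:crude}
 \E_{\bp}d_{\br}-\E_{\br}d_{\br}\ge\lambda^2\sqrt{Nn}\,\Bigl[\frac{x-\sqrt2}3-\sqrt{3x}\Bigr]-4n .
\end{equation}
Consequently, under \eqref{eq:regime},
$\eps_{\rm comb}\le C_\alpha(K^{-2/3}+n^{-1/4}K^{-1/2})$.
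\end{proposition}

\begin{proof}
We have $N\sum_j|\delta_j|=\lambda x\sqrt{Nn}$. Summing \eqref{eq:linear} therefore gives
$3\sum_j\Gamma_j\ge\lambda^2\sqrt{Nn}\,(x-\sqrt2)$. By \eqref{eq:poincare} and \eqref{eq:s},
\begin{equation}\label{eq:loss}
 \sum_j|\sigma_j(\br)-\sigma_j(\bp)|\le\sum_j\sqrt{3N\nu_j}\le\sqrt{3Nn\Delta}.
\end{equation}
Since $\Delta\le x\lambda^4$ and $b<1$, Lemma~\ref{lem:mean} proves \eqref{eq:crude}.

Take $\lambda=K^{-1/6}+n^{-1/4}$. Then $\lambda^2\sqrt{Nn}\ge\sqrt N$, while $n=o(\sqrt N)$. If
$\|\be\|_1\ge C\lambda/\sqrt K$, then $x\ge2C$. So \eqref{eq:sep} holds with any prescribed $y$ once
$C$ is large.
\end{proof}

\section{Asymptotic detection radius of the statistic $d_{\br}$}\label{sec:main}

A departure can remove the fluctuation of a bin cheaply only where it is negative and flat. The
sharp constant therefore comes from an inequality that compares the flat negative part of a
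function with its derivative. For a function $g$ on $[0,1]$ write
\[
 L(g)=\int_{\{g'=0\}}\sqrt{g^-(y)}\,dy .
\]
Norms of functions are the usual $L^p$ norms.

\begin{lemma}[Inequality for the flat part]\label{lem:flat}
The constant in \eqref{eq:kappa} is positive and finite, and it has the following properties.
\begin{enumerate}
\item Every continuous piecewise linear $g$ on $[0,1]$ with $\int g=0$ satisfies
\begin{equation}\label{eq:flat}
 4\,L(g)\,\|g\|_1^{3/2}\le\kappa_*^{3/2}\,\|g'\|_{4/3}^2 .
\end{equation}
\item For $0<\kappa<\kappa_*$ there are $m\in(0,1)$ and a positive continuous $u$ on $[0,m]$ such
that the mean-zero function
\begin{equation}\label{eq:profile}
 g(y)=-h+\int_{\min\{y,m\}}^mu,\qquad h=\int_0^my\,u(y)\,dy,
\end{equation}
satisfies $\|g\|_1>\kappa$ and $\|u\|_{4/3}^2<4(1-m)\sqrt h$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $q,m$ the expression in \eqref{eq:kappa} is positive and tends to infinity as $z\to0$ or
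$z\to\infty$. So its minimum is attained and positive. Taking $z=1$ shows $\kappa_*<\infty$.

(1) Assume $L(g)>0$, and replace $g$ by its decreasing rearrangement. This preserves $\int g$,
$\|g\|_1$ and $L(g)$. It does not increase $\|g'\|_{4/3}$, by the one-dimensional
P\'olya--Szeg\H{o} argument: $\int|g'|^{4/3}$ is the integral over levels of the sum of
$|g'|^{1/3}$ over preimages, and the rearranged slope at a level is no larger in modulus than any
original slope there.

Let the negative flat pieces have total length $\ell$ and average depth $\bar h$, and let
$-H=\min g$. By concavity, $L(g)\le\ell\sqrt{\bar h}$. Cut these pieces out, close the gaps, and
append one flat piece of length $\ell$ at level $-H$. Then add $\ell(H-\bar h)\ge0$ to restore mean
zero. The norm of the derivative is unchanged, and $\|g\|_1=2\int g^+$ does not decrease. The last
piece now has depth $h=H-\ell(H-\bar h)\ge\bar h$. It therefore suffices to treat
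\eqref{eq:profile} with $u\ge0$ and $m=1-\ell$, and with $(1-m)\sqrt h$ in place of $L(g)$.

For such a function put
\[
 B_q=\int_0^qg=\int_0^mu(y)\bigl(\min\{y,q\}-qy\bigr)dy,\qquad
 \varphi(y)=\min\{y,q\}+(z-q)y .
\]
Then $\|g\|_1=2\max_qB_q$ and $B_q+zh=\int_0^mu\varphi$. Apply the arithmetic--geometric mean
inequality to $B_q/3,B_q/3,B_q/3,zh$, and then H\"older's inequality:
\begin{equation}\label{eq:amgm}
 16(1-m)^2h\,(2B_q)^3\le\frac{27}2\,\frac{(1-m)^2}z(B_q+zh)^4
 \le\frac{27}2\,\frac{(1-m)^2}z\,\|u\|_{4/3}^4\int_0^m\varphi^4 .
\end{equation}
Minimizing over $z$ and maximizing over $q$ gives the square of \eqref{eq:flat}.

(2) Choose $q,m$ for which the value in \eqref{eq:kappa} exceeds $\kappa^3$. Let $z$ be a minimizer
and take $u=\varphi^3$. Then H\"older's inequality is an equality. Stationarity in $z$ reads
$4z\int_0^m\varphi^3y\,dy=\int_0^m\varphi^4$, that is, $B_q=3zh$. So both steps in \eqref{eq:amgm}
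are equalities, and
\[
 4(1-m)\sqrt h\,\|g\|_1^{3/2}>\kappa^{3/2}\|u\|_{4/3}^2 .
\]
This strict inequality survives adding a small positive constant to $u$. It is also homogeneous
in $u$. Scale $u$ so that $\|g\|_1$ is slightly larger than $\kappa$.
\end{proof}

\begin{theorem}[An alternative invisible to $d_{\br}$]\label{thm:example}
Assume \eqref{eq:regime} and fix $0<\kappa<\kappa_*$. For all large terms of the sequence there are
probability vectors $\br,\bp$ with
\[
 \|\bp-\br\|_1\ge\kappa\,\frac{n^2}{N^{2/3}},\qquad \E_{\bp}d_{\br}=\E_{\br}d_{\br},
\]
such that the total-variation distance between the laws of $d_{\br}$ under $\bp$ and under $\br$
tends to $0$.
\end{theorem}

The construction is given in \S\ref{sec:example}. The next theorem shows that its constant cannot
be increased when $N=o(n^{9/2})$.

\begin{theorem}[Worst-case radius]\label{thm:radius}
Assume \eqref{eq:regime} and fix $\alpha\in(0,1)$. Then
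\begin{equation}\label{eq:order}
 \eps_{\rm any}\asymp\eps_{\rm comb}\asymp\frac{n^2}{N^{2/3}}+\frac{n^{5/4}}{\sqrt N},
\end{equation}
with constants depending only on $\alpha$. If in addition $N=o(n^{9/2})$, then
\begin{equation}\label{eq:sharp}
 \eps_{\rm any}\sim\eps_{\rm comb}\sim\kappa_*\frac{n^2}{N^{2/3}} .
\end{equation}
\end{theorem}

\paragraph{Rescaled variables} Here and in \S\ref{sec:example} put $\eta=K^{-2/3}$ and
$A=\sqrt{2Nn\eta}$. Then $n=o(A)$. The condition $N=o(n^{9/2})$ means $n\eta\to\infty$, or
equivalently $A/\sqrt N\to\infty$. For a pair $(\br,\bp)$ set
\[
 g_i=\frac{ne_i}\eta,\qquad u_j=\frac{n^2\delta_j}\eta,\qquad f_j=\frac{n\,s_j(\bp)^2}2 .
\]
Then $\frac1n\sum_jf_j\le1$. When $f_j>0$, direct substitution gives
\begin{equation}\label{eq:rescaled}
 a_j:=\frac{N\delta_j}{\sigma_j(\bp)}=\frac{\eta^{1/4}u_j}{\sqrt{2f_j}},\qquad
 \frac{\Gamma_j}A=\frac1n\sqrt{\frac{f_j}\eta}\,\Psi(a_j).
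\end{equation}
On any set of edges where $a_j\to0$ uniformly, \eqref{eq:Psi} therefore gives
\begin{equation}\label{eq:quadratic}
 \frac{\Gamma_j}A=\Bigl(\frac b4+o(1)\Bigr)\frac{u_j^2}{n\sqrt{f_j}} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
\emph{Step 1 (lower bounds).} Against a single alternative, every region has risk at least one
minus the total-variation distance between the two laws of the statistic. Hence
Theorem~\ref{thm:example} gives $\eps_{\rm any}\ge(\kappa_*-o(1))\eta$. If $n\eta\ge1$, then
$n^{-1/4}K^{-1/2}\le\eta$, and this is the whole lower bound.

Suppose $n\eta<1$. Put $\eps=\kappa n^{-1/4}K^{-1/2}$ with $\kappa\le1$, so that $\eps\le1/n$.
Choose $\br$ with $N\br\in\Z^n$, with $r_1,r_2,r_3\to\frac1{10}$, and with all other entries of
order $1/n$. Let $e_i$ be affine in $i$, with sum zero and $\|\be\|_1=\eps$. Then
$\nu_j\le C\eps/n$ and $|\delta_j|\le C\eps/n^2$. Lemma~\ref{lem:mean}, with \eqref{eq:s} and
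\eqref{eq:Psi}, gives
\[
 |\E F|\le C\sqrt{Nn}\,(\eps+K\eps^2)+4n\le(C\kappa^2+o(1))\sqrt N .
\]
All $\rho_j$ tend to $0$ uniformly, so $\Var F=o(N)$ by Lemma~\ref{lem:coupling}. By
Lemma~\ref{lem:smooth} the two laws of $d_{\br}$ are within $C\kappa+o(1)$ in total variation. This
is below $1-\alpha$ for small $\kappa$. Together with Proposition~\ref{prop:crude}, it proves
\eqref{eq:order}.

\emph{Step 2 (reduction to bounded variation).} Now let $n\eta\to\infty$ and fix $\kappa>\kappa_*$.
By \eqref{eq:sep}, it remains to show that $\E_{\bp}d_{\br}-\E_{\br}d_{\br}\ge cA$ for all pairs
with $\|\be\|_1\ge\kappa\eta$. Suppose not, and pass to a subsequence of such pairs with
\begin{equation}\label{eq:contra}
 \E_{\bp}d_{\br}-\E_{\br}d_{\br}\le o(A).
\end{equation}
Use \eqref{eq:crude} with $\lambda=\eta^{1/4}$, for which $x=\Delta/\eta$. It shows that
$\Delta\le M\eta$ for some constant $M$, so $|g_i|\le M$. Then \eqref{eq:loss}, \eqref{eq:contra}
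and Lemma~\ref{lem:mean} give $\sum_j\Gamma_j=O(A)$.

\emph{Step 3 (three kinds of edges).} Call edge $j$ \emph{steep} if
$|u_j|>\eta^{-1/8}\sqrt{2f_j}$, \emph{light} if $f_j\le\eta^{1/2}$, and \emph{regular} if it is
neither. On a steep edge, \eqref{eq:Psi} gives
\[
 \frac{\Gamma_j}A\ge\frac{\eta^{1/8}N|\delta_j|}{3A}=\frac{\eta^{-1/8}|u_j|}{3\sqrt2\,n}.
\]
On a light edge that is not steep, $|u_j|\le\sqrt2\,\eta^{1/8}$. Hence
\begin{equation}\label{eq:irregular}
 \frac1n\sum_{j\text{ not regular}}|u_j|=O(\eta^{1/8}).
\end{equation}
Let $I_j=[(j-1)/n,j/n]$ for $1\le j\le n$. Let $g$ be the continuous mean-zero function with slope
$u_j$ on $I_j$ for regular $j$, and slope $0$ on all other cells. Since $f_j\le n$, its variation on
one cell is at most $\eta^{-1/8}\sqrt{2/n}=o(1)$. Also $g_{j+1}-g_j=u_j/n$ and $\sum_ig_i=0$. So
\eqref{eq:irregular} implies
\begin{equation}\label{eq:close}
 \max_i\sup_{I_i}|g-g_i|=o(1),\qquad\text{and hence}\qquad\|g\|_1\ge\kappa-o(1).
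\end{equation}

\emph{Step 4 (gain and loss).} On regular edges $|a_j|\le\eta^{1/8}$, so \eqref{eq:quadratic}
applies. Write $|u_j|^{4/3}=(u_j^2/\sqrt{f_j})^{2/3}f_j^{1/3}$. H\"older's inequality and
$\frac1n\sum_jf_j\le1$ then give
\begin{equation}\label{eq:gain}
 \frac1A\sum_j\Gamma_j\ge\Bigl(\frac b4-o(1)\Bigr)\|g'\|_{4/3}^2 .
\end{equation}
The second inequality in \eqref{eq:s} gives
\[
 \frac{\sigma_j(\br)-\sigma_j(\bp)}A\le
 \frac1n\Bigl(\sqrt{f_j/\eta+g_j^-}-\sqrt{f_j/\eta}\Bigr)+\frac{\sqrt{3N|\delta_j|}}A .
\]
The last terms sum to at most $\sqrt{3N\Delta}/A=o(1)$. The bracket is at most $M\eta^{1/4}$ if $j$
is not light. If $j$ is light, the bracket is at most $(g_j^-)^{1/2}$, and $g'=0$ on $I_j$. By
\eqref{eq:close},
\begin{equation}\label{eq:lossfine}
 \frac1A\sum_j\bigl(\sigma_j(\br)-\sigma_j(\bp)\bigr)\le L(g)+o(1).
\end{equation}
Combine \eqref{eq:gain} and \eqref{eq:lossfine} with Lemma~\ref{lem:mean} and \eqref{eq:flat}:
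\[
 \frac{\E_{\bp}d_{\br}-\E_{\br}d_{\br}}A\ge
 \frac b4\,\|g'\|_{4/3}^2\Bigl[1-\Bigl(\frac{\kappa_*}\kappa\Bigr)^{3/2}-o(1)\Bigr]-o(1).
\]
Since $\|g'\|_{4/3}\ge\|g'\|_1\ge\|g\|_1\ge\kappa-o(1)$, this contradicts \eqref{eq:contra}. With
Step~1, it proves \eqref{eq:sharp}.
\end{proof}

\begin{remark}[The gradient distance]
The law of large numbers in~\cite{p3} is expressed through $\sum_j|\delta_j|=\Delta/n$. If
separation is measured by this distance, the order in \eqref{eq:order} is divided by $n$. The upper
bound follows because \eqref{eq:crude} involves only $\Delta$, and the lower bound follows from
\eqref{eq:poincare}.
\end{remark}

\section{Detailed construction of the invisible alternative}\label{sec:example}

We now prove Theorem~\ref{thm:example}. We first build an alternative that lowers the expectation.
A very small comb then restores the expectation exactly, and the coupling shows that the rest of the
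distribution agrees as well.

\paragraph{Notation for this section} Take $m,u,g,h$ from Lemma~\ref{lem:flat}(2). For
$0<\gamma\le\frac1{10}$ define on $[0,m]$ the positive continuous function
$f=(1-3\gamma)\,u^{4/3}/\int_0^mu^{4/3}$. Fix $\gamma$ so small that
\begin{equation}\label{eq:strict}
 \int_0^m\frac{u^2}{\sqrt f}=(1-3\gamma)^{-1/2}\|u\|_{4/3}^2<4(1-m)\sqrt h .
\end{equation}
Constants may depend on these choices. Put $k=\lceil mn\rceil$ and
$\bar g=\frac1n\sum_ig(i/n)=O(1/n)$.

\subsection{Step 1: the reference and a family of alternatives}

Define the reference by
\[
 Nr_i=\begin{cases}
 \lfloor N\gamma\rfloor,& i=2,3,\\
 \lfloor Nf(i/n)/n\rfloor,& 4\le i<k,\\
 \lceil N\eta(h+\bar g)/n\rceil,& k\le i\le n,
 \end{cases}
\]
and give the remaining mass to bin $1$. Then $N\br\in\Z^n$ and $r_1\to\gamma$. The bins $i\ge k$ form
the flat background. The first three bins are there only for Lemma~\ref{lem:smooth}.

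Choose a block of consecutive bins in $\{4,\dots,k-1\}$ whose length is even and at least $k-5$.
Put $v_i=(-1)^i$ on the block and $v_i=0$ elsewhere. For $t$ in a fixed interval $[0,t_0]$ define
\[
 p_i^{(t)}=r_i+\frac\eta n\bigl(g(i/n)-\bar g\bigr)+\frac{t\eta}{n^2}\,v_i .
\]
These numbers sum to $1$. They are at least $c/n$ for $i<k$, and they lie in $[0,1/N)$ for $i\ge k$.
So $\bp^{(t)}$ is a probability vector. Uniformly in $t$ and $j$,
\begin{equation}\label{eq:sizes}
 \|\bp^{(t)}-\br\|_1=(\|g\|_1+o(1))\eta\ge\kappa\eta,\qquad
 \nu_j=O(\eta/n),\qquad \delta_j=O(\eta/n^2).
\end{equation}
Moreover, $\delta_j=0$ for $j\ge k$.

\subsection{Step 2: equality of the expectations}

On a background edge $j\ge k$ we have $\Gamma_j=0$, $\sigma_j(\bp^{(t)})\le\sqrt2$, and
$\sigma_j(\br)\sim\sqrt{2N\eta h/n}=A\sqrt h/n$. On an edge $j<k$ we have
$\sigma_j(\br)\ge c\sqrt{N/n}$, so \eqref{eq:s} gives
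$|\sigma_j(\bp^{(t)})-\sigma_j(\br)|=O(\eta\sqrt{N/n})=o(A/n)$. By Lemma~\ref{lem:mean},
\begin{equation}\label{eq:meandiff}
 \frac{\E_{\bp^{(t)}}d_{\br}-\E_{\br}d_{\br}}A=\frac1A\sum_{j<k}\Gamma_j-b(1-m)\sqrt h+o(1).
\end{equation}
For $j<k$ we have $u_j=O(1)$ and $f_j\ge c$, so \eqref{eq:quadratic} applies.

At $t=0$ we have $u_j=-u(j/n)+o(1)$ and $f_j=f(j/n)+o(1)$, uniformly for $4\le j\le k-2$. The other
four edges contribute $O(1/n)$. Hence \eqref{eq:meandiff} converges to
\[
 \frac b4\int_0^m\frac{u^2}{\sqrt f}-b(1-m)\sqrt h,
\]
which is negative by \eqref{eq:strict}.

At $t=t_0$, each of the $(m+o(1))n$ edges inside the block has $|u_j|\ge2t_0-\max u$ and
$f_j\le\max f+o(1)$. So \eqref{eq:meandiff} is eventually positive if the constant $t_0$ is large
enough. The expectation is continuous in $t$. We may therefore choose $t\in(0,t_0)$, depending on
$n$ and $N$, for which $\bp=\bp^{(t)}$ satisfies $\E_{\bp}d_{\br}=\E_{\br}d_{\br}$.

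\subsection{Step 3: closeness of the distributions}

Apply Lemma~\ref{lem:coupling} with $w_j\equiv1$. By \eqref{eq:sizes}, $\sum_jN\nu_j=O(N\eta)$. The
background edges satisfy $\sum_{j\ge k}\sigma_j(\br)^2=O(N\eta)$. On the other edges,
\[
 \rho_j=O\bigl(\sqrt{n/N}+\eta^{1/4}+\eta^{1/2}\bigr)=o(1),
\]
and $\sum_j\sigma_j(\br)^2\le2N$. Thus $\Var F=o(N)$. Step~2 gives $\E F=0$, so $\E|F|=o(\sqrt N)$.
Both laws satisfy the hypotheses of Lemma~\ref{lem:smooth}, and therefore
$\TV(d_{\br}(X),d_{\br}(X'))\to0$. Together with \eqref{eq:sizes}, this proves
Theorem~\ref{thm:example}.\qed

\section{The statistic under different edge weights}\label{sec:weights}

The studentized statistic is mentioned in~\cite{p3} as a natural variant, because its leading null
mean does not depend on the reference. The example suggests weighting in the opposite direction,
since edges of small variance cause the loss. Their weights cannot be too small, however, because a
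step in $\be$ could then hide on them.

\begin{theorem}[Optimal edge weights]\label{thm:weights}
There is an absolute constant $\alpha_0>0$ such that, under \eqref{eq:regime} and for each fixed
$\alpha\in(0,\alpha_0]$,
\[
 \eps_{\rm opt}\asymp\frac{n^3}N+\frac{n^{5/4}}{\sqrt N}.
\]
The upper bound holds for every fixed $\alpha\in(0,1)$, with the weights
\begin{equation}\label{eq:w}
 w_j=\min\bigl\{1,\ \theta+\sqrt n\,s_j(\br)\bigr\},\qquad\theta=18\,(K^{-1/2}+n^{-1/4}).
\end{equation}
\end{theorem}

The proof occupies the next three subsections.

\subsection{$T_{\bw}$: the upper bound}

Eventually $\theta\le1$, so $\theta\le w_j\le1$. Put $x=\sqrt K\Delta/\theta$; then
$\Delta\le x\theta^2/18$. We use $s_j(\br)|s_j(\bp)-s_j(\br)|\le3\nu_j$, which follows from
\eqref{eq:s}, together with \eqref{eq:poincare} and \eqref{eq:loss}. They give
\[
 \sum_jw_j|\sigma_j(\br)-\sigma_j(\bp)|\le\sqrt{Nn}\,\bigl(\theta\sqrt{3\Delta}+3\Delta\bigr)
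 \le\theta^2\sqrt{Nn}\,\bigl(\sqrt x+x/6\bigr).
\]
Next, $s_j(\br)/w_j\le s_j(\br)+n^{-1/2}$, so
\[
 \sum_j\frac{\sigma_j(\bp)}{w_j}\le(\sqrt2+1)\sqrt{Nn}+\frac{\sqrt{3Nn\Delta}}\theta
 \le\sqrt{Nn}\,(3+\sqrt x).
\]
Use \eqref{eq:linear} on edge $j$ with $\lambda=\theta/w_j$. This gives
\[
 3\sum_jw_j\Gamma_j\ge\theta N\sum_j|\delta_j|-\theta^2\sum_j\frac{\sigma_j(\bp)}{w_j}
 \ge\theta^2\sqrt{Nn}\,(x-3-\sqrt x).
\]
By Lemma~\ref{lem:mean},
\[
 \E_{\bp}T_{\bw}-\E_{\br}T_{\bw}\ge\theta^2\sqrt{Nn}\,\Bigl(\frac x6-1-\frac43\sqrt x\Bigr)-4n .
\]
Since $\theta^2\sqrt{Nn}\ge\sqrt N$, condition \eqref{eq:sep} holds with any prescribed $y$ at
$\eps=C\theta/\sqrt K$, for $C$ large. This is the stated order.

\subsection{$T_{\bw}$: spread of the null law}

The lower bound must cover all weights, including those concentrated on a few edges. We first show
that the null law is spread out on the scale
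\[
 V=\Bigl(\sum_jw_j^2\sigma_j(\br)^2\Bigr)^{1/2}.
\]
From now on $k=\lfloor n/2\rfloor$. We assume $\bw\ne0$, since the zero statistic has risk $1$
against any alternative.

\begin{lemma}[Anti-concentration]\label{lem:spread}
Let $\br$ be constant on $\{1,\dots,k\}$ and on $\{k+1,\dots,n\}$, with $n\to\infty$ and
$\min_iNr_i\to\infty$. There is an absolute $c_0>0$ such that eventually, for every $\bw$ and every
interval $I$ of length $c_0V$, we have $\Pr_{\br}(T_{\bw}\in I)\le1-c_0$.
\end{lemma}

\begin{proof}
Put $w_0=w_n=0$ and $W_i=w_{i-1}+w_i+w_{i+1}$. An edge $i\ne k$ has $\sigma_i(\br)^2=2Nr_i$, and
$\sigma_k(\br)^2\le2N\max\{r_{k-1},r_{k+1}\}$. Hence $\sum_{i\ne k}2Nr_iW_i^2\ge V^2$. So there is a
set $\mathcal J$ of edges $i\ne k$, all congruent modulo $3$, with
$\sum_{i\in\mathcal J}Nr_iW_i^2\ge V^2/6$.

For each $i\in\mathcal J$, reassign every observation in the pair $\{i,i+1\}$ by a new fair coin.
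The resulting counts $\widetilde X$ have the same law as $X$. Moreover,
\[
 S:=T_{\bw}(\widetilde X)-T_{\bw}(X)=\sum_{i\in\mathcal J}H_i,
\]
where $H_i$ is the change on the edges $i-1,i,i+1$. Given the pair totals and the unpaired counts,
the $H_i$ are independent and symmetric.

Write $Y=X-N\br$ and consider the event
\[
 Y_{i-1}\ge0\ge Y_i,\qquad Y_{i+1}\ge0\ge Y_{i+2},\qquad
 \widetilde X_{i+1}-X_{i+1}\ge\sqrt{Nr_i},
\]
omitting conditions on bins that do not exist. On this event all the affected residuals move away
from zero, so $H_i\ge W_i\sqrt{Nr_i}$. Let $Z_1,\dots,Z_5$ be independent standard normal
variables. By the multivariate central limit theorem, the four standardized counts and the
standardized $\widetilde X_{i+1}$ converge jointly to $Z_1,\dots,Z_4$ and
$(Z_2+Z_3)/2+Z_5/\sqrt2$. This holds along any sequence of indices $i$. So the event eventually has
probability at least an absolute constant, uniformly in $i$.

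Khintchine's inequality, applied conditionally, and then Jensen's inequality give
\[
 \E|S|\ge c\,\E\Bigl(\sum_iH_i^2\Bigr)^{1/2}\ge c\Bigl(\sum_i(\E|H_i|)^2\Bigr)^{1/2}\ge c'V .
\]
By \eqref{eq:var}, $\E S^2\le16V^2$. The Paley--Zygmund inequality now yields an absolute $c_0$ with
$\Pr(|S|>c_0V)\ge2c_0$. An interval of length $c_0V$ and probability above $1-c_0$ would contain
both statistics with probability above $1-2c_0$, which is impossible.
\end{proof}

\paragraph{A criterion for failure} For such a reference, suppose that some $\bp$ satisfies
\begin{equation}\label{eq:fail}
 \E F\le c_0V/2,\qquad\Var F\le c_0^3V^2/8 .
\end{equation}
Then $\Pr(F>c_0V)\le c_0/2$. For every threshold $t$ it follows that
\[
 \Pr\nolimits_{\br}(T_{\bw}>t)+\Pr\nolimits_{\bp}(T_{\bw}\le t)
 \ge1-\Pr\nolimits_{\br}(t-c_0V<T_{\bw}\le t)-\frac{c_0}2\ge\frac{c_0}2 .
\]
Set $\alpha_0=c_0/3$. For $\alpha\le\alpha_0$, condition \eqref{eq:fail} thus implies
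$\eps(T_{\bw},\br)\ge\|\bp-\br\|_1$.

\subsection{$T_{\bw}$: the lower bound for all weights}

\paragraph{The term $n^{5/4}/\sqrt N$} Let $\br$ be uniform and $\eps=\kappa n^{-1/4}K^{-1/2}$. Let
$\be$ be affine with sum zero and $\|\be\|_1=\eps$. Under both laws $\br\pm\be$ we have
$\Gamma_j\le CK\eps^2\sigma_j(\br)$. By concavity, the average of the two values
$\sigma_j(\br\pm\be)$ is at most $\sigma_j(\br)$. Also $\sum_jw_j\sigma_j(\br)\le\sqrt n\,V$ and
$\sigma_j(\br)=n\sqrt{2K}$. Lemma~\ref{lem:mean} therefore gives, for one of the two signs,
\[
 \E F\le\bigl(C\sqrt n\,K\eps^2+o(1)\bigr)V=(C\kappa^2+o(1))V .
\]
Lemma~\ref{lem:coupling} gives $\Var F=o(V^2)$. Both estimates are uniform in $\bw$, so
\eqref{eq:fail} holds for a small absolute $\kappa$.

\paragraph{The term $n^3/N$} Let $\omega,\kappa\in(0,1)$ be constants to be chosen, and put
$\ell=\kappa/K$ and $\sigma=\sqrt{N/n}$. Give each bin $i>k$ mass $r_i=\ell/n$, and share the
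remaining mass equally among the others. Call the edges $j\le k$ \emph{high} and the others
\emph{low}. High edges have $\sigma_j(\br)\asymp\sigma$, and low edges have
$\sigma_j(\br)=\sigma\sqrt{2\ell}=n\sqrt{2\kappa}$. In particular $\sum_jw_j=o(V)$, uniformly
in $\bw$.

Define two vectors with sum zero:
\begin{itemize}
\item $\be'$ equals $\omega\ell/n$ on $\{k+1,\dots,n\}$ and is affine on $\{1,\dots,k+1\}$;
\item $\be''$ equals $-\omega\ell/n$ on $\{1,\dots,k+1\}$ and is affine on $\{k+1,\dots,n\}$.
\end{itemize}
The three vectors $\br+\be'$, $\br-\be'$ and $\br+\be''$ are probability laws at distance at least
$\omega\ell/2$ from $\br$. We show that each $\bw$ fails against one of them.

For all three laws, $N\nu_j\le C\omega\,\sigma_j(\br)^2$ and
$N|\delta_j|\le C\omega\kappa n\le C\omega\,\sigma_j(\br)$, with $C$ absolute.
Lemma~\ref{lem:coupling} gives $\Var F\le(C\omega^{1/4}+o(1))V^2$. Fix $\omega$ so small that the
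second condition of \eqref{eq:fail} holds. The constants $c_1,c_2,C_1,C_2$ below depend on $\omega$
but not on $\kappa$. Let $W_{\rm hi}$ and $W_{\rm lo}$ be the total weights of the high and the low
edges.

Under $\br+\be''$, a high edge has $\delta_j=0$, and its variance falls by exactly
$2\omega\ell\sigma^2$. On a low edge, both $\sigma_j(\bp)$ and $\Gamma_j\le N|\delta_j|$ are at most
$C\sigma\sqrt\ell$. By Lemma~\ref{lem:mean},
\begin{equation}\label{eq:first}
 \E F\le\sigma\sqrt\ell\,\bigl(C_1W_{\rm lo}-c_1\sqrt\ell\,W_{\rm hi}\bigr)+o(V).
\end{equation}
Under $\br\pm\be'$, a low edge has $\delta_j=0$, and its standard deviation is multiplied by
$\sqrt{1\pm\omega}$. The average of these two factors is less than $1$. On a high edge the average
standard deviation does not increase, by concavity, and
$\Gamma_j\le C(\kappa n)^2/\sigma=C\kappa\ell\sigma$. So for one of the two signs,
\begin{equation}\label{eq:second}
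 \E F\le\sigma\sqrt\ell\,\bigl(C_2\kappa\sqrt\ell\,W_{\rm hi}-c_2W_{\rm lo}\bigr)+o(V).
\end{equation}
Fix $\kappa\le c_1c_2/(C_1C_2)$. Then the brackets in \eqref{eq:first} and \eqref{eq:second} cannot
both be positive. Hence one of the three laws satisfies \eqref{eq:fail}, and
$\eps_{\rm opt}\ge\omega\kappa/(2K)$. This completes the proof of Theorem~\ref{thm:weights}.\qed

\subsection{$T_{\bw}$: the studentized statistic}

\begin{proposition}[Cost of studentizing]\label{prop:stud}
Under \eqref{eq:regime} and for fixed $\alpha\in(0,1)$,
$\eps_{\rm stud}\asymp\min\{1,n^2/\sqrt N\}$.
\end{proposition}

\begin{proof}
Write $T=\sum_j|R_j|/s_j(\br)$. Since $\E_{\br}T\le n\sqrt N$, the threshold $t=2n\sqrt N/\alpha$
has size at most $\alpha/2$. If $\|\be\|_1\ge2n^2/(\alpha\sqrt N)$, then Jensen's inequality and
\eqref{eq:poincare} give $\E_{\bp}d_{\br}\ge2t$. As $T\ge d_{\br}$, the bound \eqref{eq:var} gives
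$\Pr_{\bp}(T\le t)\le\alpha^2/n^2\le\alpha/2$. The radius never exceeds $2$, so the upper bound
follows.

For the lower bound let $\eps=\kappa\min\{1,n^2/\sqrt N\}$ with $\kappa$ small. Put $r_i=\eps/n$
for $i\le k$ and $r_{k+1}=\frac12$, and share the remaining mass equally among the other bins.
Obtain $\bp$ by emptying the first $k$ bins and spreading their mass equally over the rest. Then
$\|\be\|_1\ge\eps/2$.

Only $\delta_k$ is nonzero. Since $w_k\to2$, we have $w_k\Gamma_k\le CN\eps/n\le C\kappa n\sqrt N$.
For $j<k$ we have $w_j(\sigma_j(\br)-\sigma_j(\bp))=\sqrt N$. For $j\ge k$ the same quantity is at
most $C\eps\sqrt N$ in modulus, by \eqref{eq:s}. Finally
$\max_jw_j\le C\sqrt{n/\eps}=o(\sqrt N)$. Lemma~\ref{lem:mean} gives
\[
 \E_{\bp}T-\E_{\br}T\le-\bigl(b/2-C\kappa-o(1)\bigr)\,n\sqrt N .
\]
By \eqref{eq:var}, both variances are $O(nN)$. For small $\kappa$, a threshold below the midpoint of
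the two means has size tending to $1$, and any other threshold has power tending to $0$. So the
risk tends to $1$, uniformly in the threshold.
\end{proof}

\section{Conclusion}

When $n\to\infty$ and $n^3\ll N\ll n^{9/2}$, the worst case for the centered comb test is a
reference with a low flat background that the alternative removes. The detection radius is then
asymptotic to $\kappa_*n^2/N^{2/3}$. Just below it the statistic can have asymptotically the same
distribution under both hypotheses, so more accurate moments, exact critical values and two-sided
rejection cannot improve the constant. For upper-tail tests the weights \eqref{eq:w} replace the
term $n^2/N^{2/3}$ by $n^3/N$, and at small error levels no nonnegative edge weights do better in
order.

We have not determined the sharp constant of the radius when $N$ is of order $n^{9/2}$ or larger,
nor the sharp constant for optimal weights. The family of~\cite{tvc} that rescales the bins before
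taking differences is not of the form $T_{\bw}$, and our bounds do not cover it.

\end{document}
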